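# Regret against one's own iterates: what the error sum of an optimizer measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bock, Goppold and Weiß analyze ADAM through an *error sum*, which compares the optimizer only with weights that it has visited itself. We determine what a bound on this quantity implies and which bounds are possible. Suppose that an optimizer eventually finds nearly optimal weights on every finite training set, at no prescribed speed. Then an error sum of at most $C\sqrt T$ on all sequences forces a regret of at most $2C\sqrt{T+1}$ against all weights, visited or not. No convexity is needed, and the factor 2 is optimal. A bound $\psi(T)$ transfers in this way whenever $\sum\psi(T)/T^2$ converges. For convex Lipschitz functions on $\mathbb R^d$, a positive nondecreasing bound $\psi$ is attainable exactly when this series diverges and $\psi(T)/\sqrt T\to\infty$.

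## 1 Introduction

The training of a neural network produces a sequence of weight vectors, or checkpoints. Theory usually judges this sequence by its regret against the best of all weights. In their revision of the convergence proof of Kingma and Ba [1], Bock, Goppold and Weiß [2, Definition 4.3] instead take the best weight among those which arise in the run. They state that ADAM has an error sum of order $\sqrt T$ if its iterates are bounded, and their proof rests on one conjecture. Akrout and Tweed [3] disproved that conjecture. Reddi, Kale and Kumar [4] showed that projected ADAM can have linear regret, and Heilman and Mohanty [5] extended this to all decay rates.

The change of comparator seems not to have been studied. It has an advantage, since the error sum can be computed from a run without solving an optimization problem. It also has a defect, since an optimizer which never moves has error sum zero. We therefore ask: *if an optimizer does learn, how small can its error sum be, and what does a small error sum say about the weights it never tried?*

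Theorem 4.3 answers the second half. Every summable bound on the error sum becomes a bound on the ordinary regret, and the formula is sharp. Theorem 5.1 answers the first half for the functions of [2], without the assumption of bounded iterates. In particular $T/\log T$ is attainable and $T/\log^{1+\delta}T$ is not. The same obstruction occurs for one sigmoid neuron and for noiseless independent data. Theorem 5.4 gives the optimal dependence on the distance of the best checkpoint.

Several earlier ideas are related. Monderer, Samet and Sela [6] compare a player's average past payoff with the payoff expected from the current action. Shamir and Zhang [7] use iterates as comparators to pass from averages to the last iterate, and our telescoping is a relative of theirs. Ross and Bagnell [8] and Saha, Jain and Tewari [9] derive regret bounds from stability together with a quantitative optimality property. Our only hypothesis about unvisited weights has no rate and concerns independent data. The step from there to arbitrary sequences is made with a Pólya urn.

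## 2 Neural networks and optimizers

Let $W$ be a set of weights and $\mathcal E$ a set of error functions $e:W\to\mathbb R$, for example one for each labelled input. An *optimizer* chooses $w_t\in W$ from $e_1,\dots,e_{t-1}$ and a random seed, and then suffers the error $e_t(w_t)$. It does not know the horizon. We assume that $e(w_t)$ is integrable for each $e\in\mathcal E$ and each fixed history, which is automatic for deterministic optimizers. Random sequences of error functions are always independent of the seed.

For a finitely supported distribution $P$ on $\mathcal E$ we write $e_P:=\sum_eP(e)\,e$. The empirical distribution of $e_1,\dots,e_t$ is denoted by $P_t$.

## 3 Error sum - ADAM

### 3.1 Error sum

**Definition 3.1 (Regret and error sum).** For $u\in W$ let
$$\operatorname{Reg}(T,u):=\sum_{t=1}^T\big(e_t(w_t)-e_t(u)\big),\qquad R(T):=\max_{s\le T}\operatorname{Reg}(T,w_s).$$
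A maximizing checkpoint is denoted by $w_T^*$.

This is the error sum of [2], with the set of arising weights read as $\{w_1,\dots,w_T\}$. To exclude optimizers which do not learn, we use a weak form of convergence.

**Definition 3.2 (Consistency).** An optimizer is *consistent* if, for every finitely supported $P$ and independent $e_1,e_2,\ldots$ with law $P$,
$$\inf_t e_P(w_t)=\inf_{u\in W}e_P(u)\qquad\text{almost surely.}$$

The common value may be $-\infty$. The time needed to reach a good checkpoint may depend on $P$ in any way.

### 3.2 ADAM-Optimizer

Let $\beta_1,\beta_2,\lambda\in(0,1)$, $\eta>0$, $\epsilon\ge0$ and $\beta_{1,t}=\beta_1\lambda^{t-1}$. With $m_0=v_0=0$ and $g_t=\nabla e_t(w_t)$, the algorithm of [2] is
$$m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
$$w_{t+1}=w_t-\frac{\eta}{\sqrt t}\,h_t,\qquad h_t=\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}+\epsilon}.$$

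We first check that the weaker comparator does not rescue the bound stated in [2]. This only requires tuning the three-periodic example of [4], [5] so that no projection is needed.

**Lemma 3.3.** *For all parameters there are linear error functions on $\mathbb R$ with $|g_t|\le1$ for which the ADAM iterates converge and $\lim R(T)/T>0$.*

*Proof.* Let the slopes repeat $1,-b,-b$, where $0\le b\le\frac12$. Then $m_t-g_t\to0$ geometrically, and $v_t$ approaches a periodic sequence $V_1,V_2,V_3$ geometrically. Each $V_j$ is continuous in $b$ and exceeds $b^2$. From $V_{j+1}=\beta_2V_j+(1-\beta_2)b^2$ for $j=1,2$ we get $V_1>V_2>V_3$.

Put $c_j=1/(\sqrt{V_j}+\epsilon)$. Up to a geometrically small error, $h_t$ repeats $c_1,-bc_2,-bc_3$. The sum of these numbers is positive at $b=0$ and negative at $b=\frac12$. Choose $b\in(0,\frac12)$ for which it vanishes. By Dirichlet's test, $w_t$ has a limit $w_\infty$.

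Starting from $t\equiv2\pmod 3$, all partial sums of the periodic sequence are nonpositive. Summation by parts gives, for some $q<1$,
$$w_\infty-w_t\ge\eta bc_2\big(t^{-1/2}-(t+1)^{-1/2}\big)-O(q^t).$$
This is positive for large $t$. Hence $R(T)/T\to\frac{1-2b}{3}(w_\infty-\inf_sw_s)>0$. ∎

From now on the optimizer is arbitrary.

## 4 Transfer proof

We recall the basic property of Pólya's urn.

**Lemma 4.1.** *An urn contains finitely many coloured balls. At each step one ball is drawn uniformly and returned together with a new ball of its colour. The vector of colour proportions is a martingale and converges almost surely to a Dirichlet vector $Q$, which gives positive mass to every initial colour. Conditionally on $Q$, the drawn colours are independent with law $Q$.*

A proof is in Blackwell and MacQueen [10]. The limit $Q$ is also the weight vector of Rubin's Bayesian bootstrap [11].

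Fix $e_1,\dots,e_T$ and use these functions as the initial balls. Thus, for $t>T$, we draw $e_t$ from $P_{t-1}$. We call this the *urn continuation*. Let $A_t:=\frac1t\sum_{s\le t}e_s(w_s)$ be the average error. Under the continuation, this average can fall only at the expense of the error sum.

**Lemma 4.2.** *Under the urn continuation, for every $t>T$,*
$$\mathbb EA_{t-1}-\mathbb EA_t\le\frac{\mathbb ER(t)}{t(t-1)}.$$

*Proof.* There are finitely many possible histories of length $t$, so all terms are integrable. The current weight is an admissible comparator, and therefore
$$R(t)\ge\sum_{s<t}\big(e_s(w_s)-e_s(w_t)\big)=(t-1)\big(A_{t-1}-e_{P_{t-1}}(w_t)\big).\tag{1}$$
Given the history and the seed, $w_t$ is fixed and $e_t$ has law $P_{t-1}$. Hence $\mathbb Ee_t(w_t)=\mathbb Ee_{P_{t-1}}(w_t)$. The claim follows from $A_{t-1}-A_t=(A_{t-1}-e_t(w_t))/t$. ∎

In the main theorem the bound may depend on the data, as the bounds in [1], [2] do.

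**Theorem 4.3.** *Let $W$ and $\mathcal E$ be arbitrary. Suppose that a consistent optimizer satisfies $\mathbb ER(t)\le\psi(t,P_t)$ for every $t$ and every fixed sequence, where each $\psi(t,\cdot)$ is nonnegative and concave. Then for every $T$, every fixed sequence and every $u\in W$,*
$$\mathbb E\operatorname{Reg}(T,u)\le T\sum_{t>T}\frac{\psi(t,P_T)}{t(t-1)}.\tag{2}$$

*Proof.* Fix $e_1,\dots,e_T$ and write $\psi_t=\psi(t,P_T)$. We may assume that the series converges. Run the optimizer on the urn continuation. Since $\mathbb EP_t=P_T$, Jensen's inequality gives $\mathbb ER(t)\le\psi_t$ for $t>T$.

Put $B_N:=\min_{s\le N}e_{P_N}(w_s)$, so that $A_N=R(N)/N+B_N$. Summing Lemma 4.2, we obtain for every $N>T$
$$\mathbb EA_T\le\underbrace{\sum_{t=T+1}^N\frac{\psi_t}{t(t-1)}}_{\text{(I)}}+\underbrace{\frac{\psi_N}{N}}_{\text{(II)}}+\underbrace{\mathbb EB_N}_{\text{(III)}}.$$

Term (I) is at most the series in (2).

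Term (II) tends to zero along a subsequence, since otherwise that series would diverge.

For term (III), condition on $Q=q$. By Lemma 4.1, the whole sequence now has the law of independent draws from $q$, conditioned on beginning with $e_1,\dots,e_T$. This beginning has positive probability under $q$. The almost sure statement of Definition 3.2 therefore survives the conditioning. Integrating over $q$ gives
$$\inf_se_Q(w_s)\le e_Q(u)\qquad\text{almost surely.}$$
For each fixed $s$ we have $e_{P_N}(w_s)\to e_Q(w_s)$, because only finitely many error functions occur. Thus $\limsup B_N\le e_Q(u)$. Moreover, $B_N$ is bounded above by the integrable variable $\max_{j\le T}e_j(w_1)$. The reverse Fatou lemma yields
$$\limsup_N\mathbb EB_N\le\mathbb Ee_Q(u)=e_{P_T}(u).$$

Combining the three terms and multiplying by $T$ proves (2). ∎

When $\psi$ does not depend on the data we write $\psi(t)$. We will use the telescoping identity
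$$\sum_{t=T+1}^N\frac{\psi(t)-\psi(t-1)}{t-1}=\frac{\psi(N)}N-\frac{\psi(T)}T+\sum_{t=T+1}^N\frac{\psi(t)}{t(t-1)}.\tag{3}$$

**Lemma 4.4.** *Let $\psi$ be nondecreasing, with $\psi(1)=0$ and $\sum\psi(t)/t^2<\infty$. For the single error function $e(w)=w^2$ on $\mathbb R$, some consistent optimizer has $R(T)=\psi(T)$ and equality in (2) at $u=0$, for all $T$.*

*Proof.* Monotonicity gives $\psi(N)/N\le\sum_{t>N}\psi(t)/(t(t-1))\to0$. By (3), the numbers
$$x_T:=\sum_{t>T}\frac{\psi(t)-\psi(t-1)}{t-1}$$
are finite and decrease to zero. Play $w_t=\sqrt{x_t}$. Then $R(T)=\sum_{t\le T}(x_t-x_T)=\psi(T)$ and $\operatorname{Reg}(T,0)=\psi(T)+Tx_T$. By (3), the latter is the right side of (2). ∎

**Corollary 4.5.** *Let $0\le a<1$ and $C\ge0$. For a consistent optimizer, each bound on the left, if valid for all times and sequences, implies the bound on the right for all $T$, all sequences and all $u$.*

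| Bound on $\mathbb ER(t)$ | Bound on $\mathbb E\operatorname{Reg}(T,u)$ |
|---|---|
| $Ct^a$ | $C(T+1)^a/(1-a)$ |
| $C\log t$ | $C(1+\log(T+1))$ |
| $C\sum_i\Vert g_{1:t,i}\Vert_2$ | $2C\sqrt{1+1/T}\,\sum_i\Vert g_{1:T,i}\Vert_2$ |

*The last row concerns linear functions $e_t(w)=g_t^\top w$, with $g_{1:t,i}=(g_{1,i},\dots,g_{t,i})$. The factor $1/(1-a)$ is optimal.*

*Proof.* The set of $x\in(0,1)$ with $\lceil T/x\rceil=t$ has length $T/(t(t-1))$. So the right side of (2) equals $\int_0^1\psi(\lceil T/x\rceil,P_T)\,dx$. Insert $\lceil T/x\rceil\le(T+1)/x$ and integrate. For the last row use the concave function $\psi(t,P)=C\sqrt t\sum_i(\mathbb E_Pg_i^2)^{1/2}$. Optimality follows from Lemma 4.4 with $\psi(t)=Ct^a$ for $t\ge2$. ∎

**Corollary 4.6.** *Let $0\le a<1$. An optimizer has expected regret $O(T^a)$, uniformly over sequences and comparators, if and only if it is consistent and has expected error sum $O(T^a)$, uniformly over sequences.*

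*Proof.* One direction is Corollary 4.5. For the other, a fixed sequence satisfies $\mathbb ER(T)\le\sup_u\mathbb E\operatorname{Reg}(T,u)$. On independent draws from $P$, the regret bound gives
$$\frac1T\sum_{t\le T}\mathbb Ee_P(w_t)\le\inf_We_P+O(T^{a-1}).$$
Thus $\inf_We_P$ is finite, and the nonnegative variable $\inf_te_P(w_t)-\inf_We_P$ has expectation zero. ∎

## 5 Optimal error sums

We now return to the error functions of [2] and drop the assumption that the iterates are bounded.

**Theorem 5.1.** *Let $d\ge1$ and $G>0$. Let $\mathcal E$ consist of all convex differentiable functions on $\mathbb R^d$ with $\|\nabla e\|_2\le G$. For a positive nondecreasing $\psi$, the following are equivalent.*

*(a) Some consistent optimizer satisfies $\mathbb ER(T)\le\psi(T)$ for all $T$ and all sequences.*

*(b) $\sum_T\psi(T)/T^2=\infty$ and $\psi(T)/\sqrt T\to\infty$.*

*Under (b), the optimizer can be chosen deterministic, using one gradient per step, and with $\limsup\operatorname{Reg}(T,u)/T\le0$ for every $u$ and every sequence.*

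*Proof.* By scaling we take $G=1$.

*(a) implies (b).* Let $f(w)$ be the first coordinate of $w$. If the series converged, Theorem 4.3 with $T=1$ and $e_1=f$ would bound $-f(u)$ above on $\mathbb R^d$. So the series diverges.

For the second condition, present $f$ for $n$ steps and $-f$ for $n$ steps. Then present $\sigma_1f,\dots,\sigma_mf$ with independent fair signs. The sum of all these functions is $Sf$, where $S=\sum_j\sigma_j$. Put
$$L_n:=\max_{s\le n}f(w_s)-\min_{s\le n}f(w_s).$$
Consistency for the constant sequence $f$ and monotone convergence give $\mathbb EL_n\to\infty$.

The last $m$ steps have expected error zero, and $S$ is symmetric and independent of $w_1,\dots,w_n$. Comparing with the better of the two extreme checkpoints yields
$$\psi(2n+m)\ge\mathbb E\sum_{t\le2n}e_t(w_t)+\tfrac12\,\mathbb EL_n\;\mathbb E|S|.$$
Since $\mathbb E|S|\sim\sqrt{2m/\pi}$, we get $\liminf\psi(T)/\sqrt T\ge\mathbb EL_n/\sqrt{2\pi}$ for every $n$.

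*(b) implies (a).* We may replace $\psi(T)$ by $\min\{\psi(T),T\}$. Only the divergence needs checking. If $\psi(T)\ge T$, the tail of the new series from $T$ on is at least $T\sum_{t\ge T}t^{-2}\ge1$. So either this happens infinitely often and the new series diverges, or the two series eventually agree.

Define radii by
$$\rho_t:=\inf_{s\ge t}\frac{\psi(s)}{6\sqrt s},\qquad r_1:=\rho_1,\qquad r_t:=\min\Big\{\rho_t,\ r_{t-1}+\frac{\psi(t)-\psi(t-1)}{2(t-1)}\Big\}.$$
Both sequences are positive and nondecreasing, and $\rho_t\to\infty$. Also $r_t\to\infty$. This is clear if $r_t=\rho_t$ infinitely often, and otherwise it follows from (3) and the divergence in (b). From (3) and $\psi(t)\le t$ we get $r_T=O(\log T)$. Finally,
$$3r_T\sqrt T\le\frac{\psi(T)}2,\qquad\sum_{t\le T}(r_T-r_t)=\sum_{t=2}^T(t-1)(r_t-r_{t-1})\le\frac{\psi(T)}2.\tag{4}$$

We run Zinkevich's projected gradient descent [12] on the unit ball and rescale it. With $\Pi$ the projection onto that ball, let
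$$z_1=0,\qquad w_t=r_tz_t,\qquad g_t=\nabla e_t(w_t),\qquad z_{t+1}=\Pi\big(z_t-g_t/\sqrt t\big).$$
For $\|z\|\le1$, nonexpansiveness of $\Pi$ gives
$$g_t^\top(z_t-z)\le\frac{\sqrt t}2\big(\|z_t-z\|^2-\|z_{t+1}-z\|^2\big)+\frac1{2\sqrt t}.$$
Multiply by $r_t$ and sum. Since $r_t\sqrt t$ is nondecreasing and $\|z_t-z\|^2\le4$, the result is at most $3r_T\sqrt T$.

For $\|u\|\le r_T$ put $z=u/r_T$, so that $w_t-u=r_t(z_t-z)-(r_T-r_t)z$. Convexity and (4) imply
$$\operatorname{Reg}(T,u)\le3r_T\sqrt T+\frac{\|u\|}{r_T}\cdot\frac{\psi(T)}2\le\psi(T).\tag{5}$$
All checkpoints up to time $T$ have norm at most $r_T$, so $R(T)\le\psi(T)$. For fixed $u$, the middle expression in (5) is $o(T)$.

It remains to prove consistency. On independent draws from $P$, the variables
$$e_t(w_t)-e_t(u)-e_P(w_t)+e_P(u)$$
are martingale differences bounded by $2(r_t+\|u\|)=O(\log t)$. Their averages tend to zero almost surely. With (5) this gives $\inf_te_P(w_t)\le e_P(u)$. Now let $u$ run through a minimizing sequence for $e_P$. ∎

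So no consistent optimizer has a uniform $O(\sqrt T)$ error sum on $\mathbb R^d$. The same threshold appears for a nonnegative error function in common use.

**Corollary 5.2.** *Consider one sigmoid neuron with cross-entropy error,*
$$e_{x,y}(w)=\log\big(1+\exp(-y(w^{(1)}x+w^{(2)}))\big),\qquad x\in[0,1],\ y=\pm1,\ w\in\mathbb R^2.$$
*Some consistent optimizer has $R(T)\le T/\log(T+1)$ on all sequences. For $\delta>0$, none has $\mathbb ER(T)=O(T/\log^{1+\delta}T)$ uniformly over sequences.*

*Proof.* The first claim follows from Theorem 5.1. For the second we use the standard bisection adversary for thresholds (see [13]). Start with the interval $[0,1]$. Let $x_t$ be the midpoint of the current interval and $y_t$ a fair sign. Keep the left half if $y_t=1$ and the right half otherwise.

By convexity, each step has expected error at least $\log2$. An interior point $\theta$ of the final interval satisfies $y_t(x_t-\theta)>0$ for all $t\le T$. So the total error of $u=(K,-K\theta)$ tends to zero as $K\to\infty$. Some fixed sequence therefore has $\sup_u\mathbb E\operatorname{Reg}(T,u)\ge T\log2$. The supposed bound would make this $o(T)$ by Theorem 4.3. ∎

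For networks which can fit arbitrary labels, the obstruction does not need adversarial data. Let $W$ be a set of functions with values in $[0,1]$, and let $e_{x,y}(w)=|w(x)-y|$ for $y\in\{0,1\}$. We say that $W$ *fits* distinct inputs $x_1,\dots,x_n$ if $\inf_w\max_je_{x_j,y_j}(w)=0$ for every labelling $(y_j)$.

**Theorem 5.3.** *Let $W$ fit $n$ inputs and let $\psi\ge0$. Suppose that a consistent optimizer has $\mathbb ER(t)\le\psi(t)$ for all $t$ on independent draws from every finitely supported $P$ with $\inf_We_P=0$. Then*
$$\sum_{t>n}\frac{\psi(t)}{t^2}\ge\frac1{16}.$$
*In particular, $\psi(t)=C\sqrt t$ requires $C\ge\sqrt n/32$. If $n$ can be arbitrarily large, the series diverges.*

*Proof.* Assume that the series converges. Choose the labels by fair coins. Draw $e_1,e_2,\ldots$ from a Pólya urn which starts with one ball for each $e_{x_j,y_j}$. By Lemma 4.1 this is a mixture of admissible independent sequences, so $\mathbb ER(t)\le\psi(t)$.

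Put $\ell_t:=\mathbb E\sum_{s\le t}e_s(w_s)$. We discard the nonnegative contribution of the initial balls and use (1) to obtain
$$\ell_t-\ell_{t-1}\ge\frac{\mathbb E\sum_{s<t}e_s(w_t)}{n+t-1}\ge\frac{\ell_{t-1}-\psi(t)}{n+t-1}.$$
Consequently
$$\frac{\ell_{t-1}}{n+t-1}-\frac{\ell_t}{n+t}\le\frac{\psi(t)}{t^2}.$$
As for terms (II) and (III) in Theorem 4.3, consistency gives $\liminf\ell_N/N=0$. Hence $\ell_n/(2n)\le\sum_{t>n}\psi(t)/t^2$.

At a step $t\le n$, the input is new with probability at least $(n-t+1)/(2n)$, and a new input has expected error $\frac12$. Thus $\ell_n\ge n/8$, which proves the inequality. The bound on $C$ follows from $\sum_{t>n}t^{-3/2}\le2/\sqrt n$. ∎

The order $\sqrt T$ returns if the bound may grow with the distance of the best checkpoint. For linear error functions with $\|g_t\|\le1$ and any $C>0$, the optimizer of Zhang, Cutkosky and Paschalidis [14] satisfies
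$$\operatorname{Reg}(T,u)\le C\sqrt T+\|u\|\sqrt{2T}\Big(\sqrt{\log\big(1+\|u\|/(\sqrt2C)\big)}+2\Big)\tag{6}$$
for all $T$ and $u$, and hence for $u=w_T^*$.

The lower bounds of Streeter and McMahan [15] and of [14] assume a quantitative regret bound at the origin, and they choose the comparator freely. The next result is asymptotic, but it needs no such bound and its comparator is a checkpoint. It also holds almost surely on independent data. We use the betting interpretation of those papers and the log-optimal martingale of Kelly and Breiman [16].

**Theorem 5.4.** *Let $W=\mathbb R$ and $e_t(w)=-\xi_tw$, with independent signs $\xi_t$ of mean $\mu\in(0,1)$. Put $I(\mu):=\mathbb E\log(1+\mu\xi_1)$. For every optimizer, almost surely on the event that $\limsup\operatorname{Reg}(T,u)/T\le0$ for all $u$, we have $w_T^*\to\infty$ and*
$$\limsup_{T\to\infty}\frac{R(T)}{w_T^*\sqrt{T\log w_T^*}}\ge\frac{\mu}{\sqrt{I(\mu)}}.$$
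*The right side tends to $\sqrt2$ as $\mu\to0$, which matches (6).*

*Proof.* Put $S_T=\sum_{t\le T}\xi_t$, $X_T=\sum_{t\le T}\xi_tw_t$ and $M_T=\max_{t\le T}w_t$. We work on the stated event, and implied constants may be random. Almost surely $S_T=\mu T+O(\sqrt{T\log T})$. Since $\operatorname{Reg}(T,u)=uS_T-X_T$, we have
$$X_T/T\to\infty.\tag{7}$$
For large $T$ we also have $w_T^*=M_T$ and $R(T)=S_TM_T-X_T$.

If $|w_t|\ge X_{t-1}$, then $X_t\le0$ with conditional probability at least $(1-\mu)/2$. By (7) and Lévy's conditional Borel–Cantelli lemma, this case occurs only finitely often. Define $\phi_t=w_t/X_{t-1}$ when $|w_t|<X_{t-1}$, and $\phi_t=0$ otherwise. Then $X_t=X_{t-1}(1+\phi_t\xi_t)$ for large $t$, and
$$M_T\le O(1)+\max_{t<T}X_t.\tag{8}$$

The two products
$$\prod_{t\le T}\frac{1+\phi_t\xi_t}{1+\mu\xi_t},\qquad\prod_{t\le T}\frac{1+\phi_t\xi_t}{1+\mu\phi_t}$$
are nonnegative martingales, so they are almost surely bounded. They give, respectively,
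$$\log X_T\le(I(\mu)+o(1))T,\tag{9}$$
$$\log X_T\le\mu\sum_{t\le T}\phi_t+O(1).\tag{10}$$
If $M_T$ were bounded, (7) would give $\max\{\phi_t,0\}=o(1/t)$, and then (10) would contradict (7). Hence $M_T\to\infty$.

Suppose that $R(T)\le cM_T\sqrt{T\log M_T}$ for all large $T$, where $0<c<\mu/\sqrt{I(\mu)}$. Then
$$X_T\ge K_TM_T,\qquad K_T:=S_T-c\sqrt{T\log M_T}.$$
By (8) and (9), $\liminf K_T/T>0$. If $w_T>0$, then $K_Tw_T\le X_T\le X_{T-1}+w_T$. So in all cases $\phi_T\le1/(K_T-1)$ for large $T$.

Now (10) and (8) give $\log M_T=O(\log T)$. Inserting this into the definition of $K_T$ gives $K_T=\mu T+O(\sqrt{T\log T})$, and therefore
$$\mu\phi_T\le\frac1T+O\big(T^{-3/2}\sqrt{\log T}\big).$$
A second use of (10) yields $X_T=O(T)$, contrary to (7). The last assertion follows from $I(\mu)=\mu^2/2+O(\mu^4)$. ∎

## 6 Conclusion and outlook

For consistent optimizers, a bound on the error sum at a summable rate is also a bound on the regret. A worst-case analysis can therefore be split into a quantitative part, which mentions only the optimizer's own checkpoints, and a qualitative part on finite training sets. In the unconstrained convex setting the same series test, together with $\psi(T)/\sqrt T\to\infty$, determines all attainable nondecreasing bounds.

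Two questions remain open. Lemma 4.4 shows that the factor $1/(1-a)$ is sharp for individual optimizers, but we do not know whether it is sharp between the minimax values of the two criteria. Also, Theorem 5.4 concerns the distance of the best checkpoint. We have not determined the best bounds in terms of the diameter of the whole trajectory.
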